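# Self-Organizing Nets of Threshold Elements Can Learn Specially Constructed Cycles of Exponential Length and Recall Them from a Linear Number of Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Amari's conditions for correlation learning guarantee the correction of $r$ errors for only about $n/(2r)$ patterns in a net of $n$ threshold elements. It is shown that suitably constructed patterns overcome this tradeoff, with no change in the elements or the learning rule. For all large $n$ there are $2^{cn}$ disjoint cycles, each of length at least $2^{cn}$, that a net can learn singly or together. They are recalled exactly and in the correct phase, within $O(\log n)$ transitions, from every cue with at most $\rho n$ errors. Here $c$ and $\rho$ are small positive constants. For equilibrium states, with $n$ a large power of two, orthogonal patterns with a linear radius of recall are constructed at every fixed load below $(1-\sigma^2)/(2-\sigma^2)$, where $\sigma^2$ is the noise intensity during learning. Above this load, equally frequent orthogonal patterns cannot be recalled even from one error.

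**Index Terms**—Associative memory, correlation learning, error correction, nets of threshold elements, orthogonal patterns, sequential recalling.

## I. Introduction

An associative memory should hold many patterns and recover each of them from a badly damaged cue. Amari [1] studied both requirements for synchronous nets

$$Tx=\operatorname{sgn}(Wx),\qquad x\in\{-1,1\}^n,$$

whose weights converge to the correlations of the stimuli. We put $\operatorname{sgn}0=1$. A type I net that receives $m$ equally frequent patterns under noise of intensity $\sigma^2<1$ acquires

$$W=\frac{1-\sigma^2}{m}\sum_\alpha x_\alpha x_\alpha^t+\sigma^2I. \tag{1}$$

A type II net that receives sequences of $m_\alpha$ transitions with relative frequencies $\lambda_\alpha$ acquires

$$W=\sum_\alpha\frac{\lambda_\alpha}{m_\alpha}\sum_{j=1}^{m_\alpha}x^\alpha_{j+1}(x^\alpha_j)^t. \tag{2}$$

Theorems 5 and 6 of [1] guarantee recall within radii that are at best $(1-\sigma^2)n/(2m)+\sigma^2/2$ and $n\lambda_\alpha/(2m_\alpha)$, respectively. A radius proportional to $n$ is thus guaranteed for only a bounded number of patterns.

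For orthogonal patterns, the radius $n/(2m)$ appears again in [2], [3], and the loss of error correction at load $m/n=1/2$ is discussed in [4]. Independent random patterns can be recalled exactly when their number is of order $n/\log n$ [5]. Komlós and Paturi [6] obtained the radius $0.024n$ for $m<n/(4\log n)$. For random sequences, a nonrigorous calculation gives approximate recall up to length $0.269n$ [7].

More is known when the weights need not be correlations. Chaudhuri and Fiete [8] obtained exponentially many error-correcting equilibrium states. Muscinelli, Gerstner, and Brea [9] obtained a cycle through all $2^n$ states, which leaves no room for error correction. The closest result on sequences is that of Kumar, Khina, Mallmann-Trenn, and Natale [10]. Their designed net has $\exp\Omega(n/\log^2n)$ cycles of length $\exp\Omega(\sqrt n/\log n)$, which withstand independent random errors.

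The present paper has two parts, both resting on the partitions of Section II. The first part (Section III) treats type I nets. For suitable orthogonal patterns, it raises the radius from a constant to a multiple of $n$ at every fixed load where Amari's radius exceeds one.

The second part (Sections IV and V) contains the main result, Theorem 2. The number of cycles and their length are both raised to $2^{\Omega(n)}$, the $\Omega(n)$ errors may be placed arbitrarily, and the weights are those of (2). These orders of growth cannot be exceeded. To our knowledge, cycles of exponential length with a linear radius of recall were not known even for freely designed weights.

The patterns in both parts are specially constructed, and nothing is asserted about the recall of arbitrary patterns. The constants are very small. In particular, we do not match the rate of random errors tolerated in [10], which approaches $1/2$.

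## II. Partitions with Small Intersections

The following is a finite-field version of the expander construction of Margulis [11] and Gabber and Galil [12].

*Lemma 1:* Let $q$ be a power of two, let $\ell_1,\dots,\ell_q$ be positive integers, and let $k\ge2\max\ell_j$. Then $Y=\mathbb F_q^{2k}$ has partitions $\Pi_1,\dots,\Pi_q$ with the following properties. Every block of $\Pi_j$ is a coset of an $\mathbb F_q$-subspace of size $d_j=q^{2\ell_j}$. If $j\ne l$, and real functions $f,g$ are constant on the blocks of $\Pi_j,\Pi_l$, respectively, and each is supported on at most $s$ points, then

$$|f\cdot g|\le\left(d_j^{-1/4}+d_l^{-1/4}+s/|Y|\right)\|f\|\,\|g\|. \tag{3}$$

*Proof:* Identify $Y$ with $A^2$, where $A=\mathbb F_q[\zeta]/(\zeta^k)$, and let $A_j$ consist of the polynomials of degree less than $\ell_j$. List $\mathbb F_q$ as $\tau_1,\dots,\tau_q$. Put $w_j=(1,\tau_j)$ and $\pi_j(p)=p_2-\tau_jp_1$. For each $b\in A$ choose a subspace $V_j(b)\supseteq A_j+\zeta bA_j$ of dimension $2\ell_j$. Since $\pi_j(w_j)=0$, the sets $p+V_j(\pi_j(p))w_j$ form a partition $\Pi_j$.

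Use the coordinates $p=xw_j+yw_l$. Then $f$ is invariant under $x\mapsto x+a+\zeta a'y$ for $a,a'\in A_j$. Take the unitary Fourier transform with respect to the characters $\psi(ux+vy)$, where $\psi(b)$ is $-1$ raised to the absolute trace of the coefficient of $\zeta^{k-1}$ in $b$. The invariance gives

$$\hat f(u,v)=0\ \text{ if }\deg u\ge k-\ell_j,\qquad \hat f(u,v)=\hat f(u,v+\zeta a'u).$$

Fix $u\ne0$ with $\deg u<k-\ell_j$. For $a'\ne0$, the degree of $\zeta a'u$ lies strictly between $\deg u$ and $k$. Hence $(v,a')\mapsto v+\zeta a'u$ is injective for $\deg v\le\deg u$. The part of $\hat f$ on $\{u\ne0,\ \deg v\le\deg u\}$ therefore has norm at most $q^{-\ell_j/2}\|f\|=d_j^{-1/4}\|f\|$.

The same argument applies to $\hat g$ with $u,v$ interchanged. The two regions cover all nonzero frequencies, and the zero frequency contributes at most $(s/|Y|)\|f\|\|g\|$. ∎

*Corollary:* Let $q=16$ and let all $d_j$ equal $d$. If $S_j$ is a union of blocks of $\Pi_j$ with $|S_j|\le s\le|Y|/d$, then at most $360d^{-1/4}s$ points belong to two or more of the $S_j$.

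Indeed, (3) applies to each of the 120 pairs.

## III. Learning Orthogonal Patterns by Type I Net

### A. A Family of Orthogonal Transformations

We write $|z|$ for the vector of absolute values of the components of $z$. Expanders were combined with local subspaces to spread out vectors in [13]. Here the characters must in addition remain sign vectors.

*Lemma 2:* Let $q\ge4$ be a power of two. There is $\rho_0>0$ such that, for all large $k$, there are symmetric orthogonal matrices $U_1,\dots,U_q$ on $\mathbb R^Y$ with the following properties.

a) $U_j\chi$ has components $\pm1$ for every additive character $\chi$ of $Y$.

b) If $e_1,\dots,e_q$ have components in $[-2,2]$, of which $s\le\rho_0|Y|$ in all are nonzero, then $\big\|\sum_j|U_je_j|\big\|\le8\sqrt s$.

*Proof:* Use Lemma 1 with $d_{j+1}=d_j^{16}$. Put $L=d_1^{1/16}$ and $\rho_0=d_q^{-2}$. The constant $d_1$ will be large in terms of $q$.

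We need an inequality of Rudelson and Vershynin [14, Lemma 3.5]. For $h_1,\dots,h_d\in\{-1,1\}^d$, independent random signs $\varepsilon_i$, and $2\le r\le d$,

$$\mathbb E\max_{|J|\le r}\Big\|\sum_i\varepsilon_ih_i^J(h_i^J)^t\Big\|\le C\sqrt r\,\log r\,\log d\,\max_{|J|\le r}\Big\|\sum_ih_i^J(h_i^J)^t\Big\|^{1/2},$$

where $h^J$ is the restriction of $h$ to $J$ and $C$ is absolute.

Identify a block of size $d=d_j$ with its subspace, and let the $h_i$ be the characters of that subspace. The last factor is then $\sqrt d$. Take $r=\lfloor2d/L\rfloor$. Since $L^{-1/2}\log^2d_q\to0$ as $d_1\to\infty$, there are signs for which every submatrix of $d^{-1}\sum_i\varepsilon_ih_ih_i^t$ with at most $d/L$ rows and at most $d/L$ columns has norm at most $1/q$. Let $U_j$ act by such a matrix on each block of $\Pi_j$. It multiplies the restriction of a character to a block by a sign, which proves a).

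Put $z_j=U_je_j$. Let $f_j(p)$ be the square root of the fraction of nonzero components of $e_j$ in the block containing $p$. Thus $\|f_j\|^2\le s$. Split the components of $z_j$ into four classes:

1. those with $|z_j|\le2\sqrt Lf_j$;
2. the remaining ones with $f_j^2\le1/L$;
3. the remaining ones with $|z_j|\le d_j^{1/16}$;
4. all others.

Let $z_j^{(i)}$ be $|z_j|$ restricted to class $i$. At most $d_j/L$ components in a block lie outside class 1. The choice of $U_j$ therefore gives

$$\Big\|\sum_jz_j^{(2)}\Big\|\le\frac1q\sum_j\|e_j\|\le\sqrt s.$$

Each $f_j$ is supported on at most $d_qs$ points, so for $j<l$ the factor in (3) is at most $3d_j^{-1/4}$. The blocks with $f_j^2>1/L$ cover at most $Ls$ points, and $|z_j|\le2\sqrt{d_j}$ everywhere. Hence

$$z_j^{(1)}\cdot z_l^{(1)}\le12Ld_j^{-1/4}s,$$

$$z_j^{(3)}\cdot z_l^{(3)}\le d_j^{1/16}\big(3d_j^{-1/4}Ls\big)^{1/2}\|z_l\|\le4d_j^{-1/32}s,$$

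$$z_j^{(4)}\cdot z_l^{(4)}\le2\sqrt{d_j}\,d_l^{-1/16}\|z_l\|^2\le8d_j^{-1/2}s.$$

Also $\sum_j\|z_j\|^2\le4s$. For large $d_1$, each of the classes 1, 3, and 4 thus has a sum of norm at most $\sqrt{5s}$. Finally, $1+3\sqrt5<8$. ∎

### B. The Critical Load

Put $\alpha^*=(1-\sigma^2)/(2-\sigma^2)$. Amari's radius for orthogonal patterns exceeds one precisely when $m/n<\alpha^*$.

*Theorem 1:* Let $0\le\sigma^2<1$.

a) For $0<\alpha<\alpha^*$ there are $\rho>0$ and $\theta<1$ with the following property. For every large power of two $n$, there is a set of at least $\alpha n$ mutually orthogonal patterns such that, when any nonempty subset is learned by (1), every learned pattern $x$ satisfies

$$\operatorname{dis}(Tz,x)\le\theta\operatorname{dis}(z,x)\quad\text{whenever }\operatorname{dis}(z,x)\le\rho n.$$

Here dis is the Hamming distance.

b) If any $m>\alpha^*n$ orthogonal patterns are learned by (1), every state at distance one from a learned pattern is an equilibrium state.

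*Proof:* For orthogonal patterns, (1) is a positive multiple of $P'+\delta I$, where $P'$ is the projection onto their span and $\delta=(m/n)\sigma^2/(1-\sigma^2)$.

a) Fix $\alpha<\alpha'<\beta<\alpha^*$. Select each column $g$ of a Hadamard matrix of order $q$ independently with probability $\alpha'$, and put $Q=q^{-1}\sum gg^t$ over the selected columns. By Hoeffding's inequality, an entry of $Q-\alpha'I$ exceeds $q^{-1/4}$ in absolute value with probability at most $2e^{-2\sqrt q}$. Fix a large power of two $q$ and a selection for which no entry does so.

For $n=q|Y|$, take the patterns $(g_1U_1\chi,\dots,g_qU_q\chi)$, with $g$ selected and $\chi$ any character. They are orthogonal, and their number $Q_{11}n$ lies between $\alpha n$ and $\beta n$. The projection $P$ onto their span has blocks $Q_{jl}U_jU_l$. For $e=(e_1,\dots,e_q)$ as in Lemma 2,

$$\|Pe\|^2\le4\alpha's+64q^{-1/4}s\le4\beta s. \tag{4}$$

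Every other large power of two has the form $n'q|Y|$ with $n'<q^2$. Tensoring the patterns with the rows of a Hadamard matrix of order $n'$ replaces $P$ by a direct sum of copies of $P$ and preserves (4). Put $\rho=\rho_0/q^3$. Inequality (4) also holds for the projection $P'$ of any subset.

Let $e=z-x$ have $s\le\rho n$ nonzero components. At every wrong component $i$ of $Tz$,

$$-x_i(P'e)_i\ge1-\delta.$$

Here $\delta\le\delta_0=\beta\sigma^2/(1-\sigma^2)$, and $\beta<\alpha^*$ means $2\beta<1-\delta_0$. In particular, $Tx=x$.

Suppose that $s>0$ and that $Tz$ has $s'$ wrong components. Let $f$ equal $-2x$ on $s''=\min(s,s')$ of them and vanish elsewhere. By (4),

$$2(1-\delta_0)s''\le f\cdot P'e\le4\beta\sqrt{s''s}.$$

Thus $s''\le\theta s$, where $\theta=(2\beta/(1-\delta_0))^2<1$. This forces $s''=s'$.

b) We have $P'_{ii}=m/n$ and $(P'_{ji})^2\le P'_{ii}(1-P'_{ii})$ for $j\ne i$. Reverse component $i$ of a learned pattern $x$. The input to element $i$, multiplied by $x_i$, becomes $1-2m/n-\delta<0$. For $j\ne i$, the corresponding quantity is at least $1+\delta-2|P'_{ji}|$. This is positive, since $\delta>0$ or $m/n>1/2$. ∎

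Some choice of patterns is necessary in a). If each component of $m$ orthogonal patterns of length $m$ is repeated $n/m$ times, the reversal of one group of repeated components is never corrected.

## IV. A Counter That Corrects Its Own Errors

In this section learning is set aside, and long stable cycles are built from arbitrary logical gates. A bit $b$ is identified with the sign $(-1)^b$. "Bounded" means bounded independently of the size of the net, and $C$ denotes various constants.

A map between binary words is *local* if each output bit depends on boundedly many input bits and each input bit is used by boundedly many output bits. A local map increases distances by at most a bounded factor.

### A. Repair of a Character

Take $Y$ as in the Corollary, and put $X=\mathbb F_4\times Y$ and $N=|X|=4\cdot256^k$. Let $z$ be a sign function on $X\setminus\{0\}$. We use the self-correction of linear functions [15] along the blocks of Lemma 1.

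Let $p=(c,y)\ne0$. For each $j$ and each $v$ such that $y+v$ lies in the $\Pi_j$-block of $y$, form the *vote*

$$\prod_{\lambda\in\mathbb F_4\setminus\{0\}}z\big(p+\lambda(1,v)\big). \tag{5}$$

Omit the vote if one of its three points is zero. This happens at most once for each $j$. The three points have sum $p$ and lie outside the quarter $\{c\}\times Y$.

A *repair* treats the four quarters in succession. It replaces each value in the current quarter by the majority of its votes, with ties resolved arbitrarily.

*Lemma 3:* For every $\theta>0$ there are $d$ and $\rho'>0$ such that, for large $k$, a repair reduces any distance $s\le\rho'N$ from a character to at most $\theta s$.

*Proof:* Consider one quarter, with $s$ errors present. A point has at least $16(d-1)\ge14d$ votes, so a wrong result requires at least $7d$ wrong votes. Each partition supplies at most $d$ votes. Hence at least two partitions supply at least $d/4$ wrong votes each.

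Different $v$ use disjoint triples. For the block $B$ of such a partition, $\mathbb F_4\times B$ therefore contains at least $d/4$ errors. Blocks with this property cover at most $4s$ points in each partition. By the Corollary, the new quarter has at most $\eta s$ errors, where $\eta=1440d^{-1/4}$.

For small $\eta$, the total number of errors stays at most $2s$ during the four steps, and at most $8\eta s$ remain at the end. Take $d$ large and $\rho'=1/(32d)$. ∎

### B. Advancing an Encoded Number

For $x\in\{0,1\}^m$, let $x^+$ result from adding one, modulo $2^{m/2}$, to the first half of $x$. The second half is unchanged. The code and decoder in the next lemma are Spielman's [16]. We include the proof because we need a local map on $O(m)$ cells.

*Lemma 4:* There are $\delta>0$ and $m_0$ such that, for every $m=4^im_0$, there are an injection $E:\{0,1\}^m\to\{0,1\}^{2m}$ and a local map $\Psi$ on $O(m)$ cells with the following property. Load a word within distance $\delta m$ of $E(x)$ into designated input cells, and set the other cells to zero. After $O(\log m)$ iterations of $\Psi$, and thereafter, designated output cells hold $E(x^+)$.

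*Proof:* We first construct, for all large multiples $\mu$ of four, local maps $H:\{0,1\}^\mu\to\{0,1\}^{\mu/4}$ and $F$ such that

$$\operatorname{dis}\big((x',w'),(x,Hx)\big)=s\le\delta_1\mu\quad\Longrightarrow\quad\operatorname{dis}(F(x',w'),x)\le s/8, \tag{6}$$

where $\delta_1>0$ is constant.

Pad $x$ with zeros to a word on $Y$, where $\mu\le|Y|<256\mu$. By the Gilbert–Varshamov bound, for large $d$ there is a systematic linear code with $d$ message bits, at most $d/3072$ check bits, and distance at least $2\gamma d$, where $\gamma>0$ is absolute. Let $Hx$ list the check bits of all blocks of three partitions, padded to length $\mu/4$.

The map $F$ decodes each block to a nearest codeword and takes the majority of the three results at each point. The failing blocks of one partition cover at most $s/\gamma$ points. The Corollary gives (6) for large $d$ and small $\delta_1$.

Now let $m_0$ be a large multiple of eight and put $m_i=4^im_0$. Define words of length $2m_i$, padded with zeros, by

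$$E_0(x)=(x,0),\qquad E_i(x)=(x,w,Hw,0),\quad w=E_{i-1}(Hx).$$

Put $\delta=\min(\delta_1/2,\,1/(2m_0))$, $x_i=x$, and $x_{j-1}=Hx_j$. From $E_j(x_j)$ with at most $\delta m_j$ errors, one application of $F$ gives $E_{j-1}(x_{j-1})$ with at most $\delta m_{j-1}$ errors. Descending in this way gives estimates $x_j'$ of all the $x_j$, with at most $\delta m_j$ errors each. In particular, $x_0'=x_0$.

Next iterate $x_j'\leftarrow F(x_j',x_{j-1}')$ simultaneously for all $j\ge1$. By (6), the individual bounds persist and the total number of errors falls by a factor of at least four at each step. Thus $x$ is found in $O(\log m)$ steps.

The descent, the increment (using a binary carry tree), and the encoding are circuits of size $O(m)$ and depth $O(\log m)$, with bounded fan-in and fan-out. Give each gate a cell, and let the input cells retain their values. The cells for the $x_j'$ copy the outputs of the descent until it has settled, and then begin to iterate. They are switched by a constant 1 sent through a delay line and a binary tree with leaves of equal depth. ∎

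### C. The Counter

One error inside $\Psi$ may ruin its whole output. We therefore use majority redundancy [17] in time, controlled by a clock that repairs itself. Fix $\theta=2^{-32}$ from now on.

*Lemma 5:* There is $\rho_1>0$ such that, for large $m=4^im_0$, a local map $\Phi$ on $O(m)$ cells has $2^{m/2}$ disjoint cycles with the following properties. Each length is a power of two and is at least $2^{m/2}$. If $(y_t)$ is one of these cycles and

$$\operatorname{dis}(\tilde y_0,y_t)\le\rho_1m,\qquad\operatorname{dis}(\tilde y_{u+1},\Phi\tilde y_u)\le\theta^{u+1}\rho_1m\quad(u\ge0), \tag{7}$$

then $\tilde y_u=y_{t+u}$ for all $u\ge C\log m$.

*Proof:* Take four registers $R,A_0,A_1,A_2$ of $2m$ cells each, and the work area of Lemma 4. Give these cells distinct addresses in a space $X\cong\mathbb F_2^\nu$ as in Lemma 3, with $|X|=\Theta(m)$. Let $8b$ be the largest power of two not exceeding $\nu$. Then $b\ge(\log_2m)/16$.

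The clock is a further word, indexed by $X\setminus\{0\}$. At time $t$ it should equal the coordinate function $p\mapsto p_{t\bmod8b}$. It is advanced by rotating the first $8b$ coordinates of its addresses and then applying a repair with factor $\theta$.

The cell with address $p$ tests whether $t\equiv j\pmod{8b}$ by adding the clock bits at $p$ and $p+e_j$. Here $e_j$ is a unit vector and the bit at zero is zero. The cells act as follows, with times taken modulo $8b$ and $i=0,1,2$.

- At time $2ib$, the work area is reset and loaded from $R$. At all other times it performs a fixed number of iterations of $\Psi$, large enough to finish in $b-1$ transitions.
- At time $(2i+1)b$, the output of the work area is copied into $A_i$.
- At time $6b$, $R$ is replaced by the componentwise majority of $A_0,A_1,A_2$.

The registers otherwise retain their values. Only seven tests are used, so this defines a local map $\Phi$.

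Each clock period changes $R$ from $E(x)$ to $E(x^+)$ and overwrites the $A_i$ and the work area. For each value of the second half of $x$, we obtain a cycle of length $8b\cdot2^{m/2}$.

Assume (7). By Lemma 3 and induction, the clock in $\tilde y_u$ has at most $(u+1)\theta^u\rho_1m$ errors. Say that a cell outside the clock suffers a *fault* when its new value differs from the one prescribed with correct clock readings. Count the errors of $\tilde y_0$ as faults of the preceding transition. For small $\rho_1$ there are at most $\delta m$ faults in all. Since $\theta^b\le m^{-2}$, for large $m$ they lie within $b$ consecutive transitions. They therefore meet at most one of the time intervals $[2ib,(2i+1)b]$, counted over all periods.

Let $Z$ be the set of positions at which any of the four registers suffers a fault. We claim that $R$ is always correct outside $Z$, and that so is each $A_i$, unless it was last written in the exceptional interval. This follows by induction on time. A fault-free interval starts from at most $|Z|\le\delta m$ errors in $R$, and so produces an exact output by Lemma 4. At each majority step, two of the three $A_i$ are correct outside $Z$.

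After the first complete period without faults, all four registers are exact. The next reset makes the work area exact as well. ∎

## V. Learning Long Cycles by Type II Net

The counter must now be represented so that its own correlations are the weights that run it. We multiply its bits by a changing mask, which makes the correlations independent of the computation. Random masking of circuits is an idea from cryptography [18].

### A. Computing by Correlation Weights

Identify a space $X$ of Section IV-A additively with the field $\mathbb F_N$. A *mask* is a vector $a\in\mathbb F_N^r$. The character $a\mapsto(-1)^{\operatorname{Tr}(\xi\cdot a)}$ is said to have *tag* $\xi$.

A *signal* is a sign function $f(y,a)$ of a data word and a mask. Let $\langle f,g\rangle$ be the average of $fg$ over all masks, with $y$ fixed. Two signals are *orthogonal* if this vanishes for every $y$.

A *layer* is a list of signals, with one threshold element for each. Consecutive layers are joined by the weights $\langle f,g\rangle$.

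Let $G$ be a layer of mutually orthogonal signals. A list of triples, each of three distinct members of $G$, is *admissible* if:

- the product of each triple is orthogonal to all of $G$;
- any two products are identical or orthogonal;
- each signal occurs boundedly often as a factor or a product.

Two kinds of move use an admissible list.

A *product move* takes two transitions. The intermediate layer contains $G$ and, for each triple, the four majorities $\operatorname{maj}(g_1,\pm g_2,\pm g_3)$. The final layer contains $G$ and the distinct products.

A *majority move* takes one transition. The triples must be disjoint and have orthogonal products, and each is replaced by its majority.

In either move, members of the final layer may also be omitted or negated.

*Lemma 6:* The final layer of a move is orthogonal. The weights belong to $\{0,\pm\frac12,\pm1\}$, do not depend on $y$, and have boundedly many nonzero entries in each row and column. Whatever signs are placed on the elements of $G$, retained signals are copied and majorities are computed exactly. An element representing a product receives as input the sum of the actual products of its triples.

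*Proof:* For signs $\varepsilon,\varepsilon'$,

$$\operatorname{maj}(g_1,\varepsilon g_2,\varepsilon'g_3)=\tfrac12(g_1+\varepsilon g_2+\varepsilon'g_3-\varepsilon\varepsilon'g_1g_2g_3). \tag{8}$$

Together with admissibility, this gives the orthogonality and the weights. It also shows that a majority element receives $\frac12(g_1+\varepsilon g_2+\varepsilon'g_3)$.

The four coefficient vectors in (8) form an orthogonal matrix. Hence, if $h$ is one of $g_1,g_2,g_3,g_1g_2g_3$, the four majorities $f$ satisfy $\sum_f\langle h,f\rangle f=h$ identically in the three signs. They contribute nothing to any other element of the final layer. ∎

### B. One Step of the Counter

*Lemma 7:* Let $\Phi$ be as in Lemma 5. There are $N=\Theta(m)$, bounded integers $r,D\ge3$, a linear map $L$ that permutes the nonzero masks in a single cycle, and layers $G_0,\dots,G_D$ of size $O(m)$ formed by successive moves, with the following properties.

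a) $G_0(y,a)$ consists of the *mask signals* $(-1)^{\operatorname{Tr}(pa_i)}$, for $p\ne0$ and $1\le i\le r$, and *data signals* $y_jK_j(a)$, where each $K_j$ is a character. Moreover, $G_D(y,a)=G_0(\Phi y,La)$ for every $y$ and $a$.

b) Each signal is a linear combination of a bounded set of nontrivial characters of $a$, and this set does not depend on $y$.

c) Suppose that the first layer holds $G_0(y,a)$ except at $s\le\rho_2m$ mask elements, where $\rho_2>0$ is a suitable constant. However ties are resolved, the last layer receives $G_0(y',La)$ except at no more than $\theta s$ mask elements, where $\operatorname{dis}(y',\Phi y)\le Cs$.

*Proof:* We prepare the circuit and the masks, and then describe four groups of moves.

*The circuit.* Compute each output of $\Phi$ by its own bounded circuit of AND gates and affine gates over $\mathbb F_2$, each with at most two inputs. Replace each AND gate, using three new uniform random bits $\omega_1,\omega_2,\omega_3$, according to

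$$uv=\sum_{i,j\in\{0,1\}}\operatorname{maj}(iu+\omega_1,\ jv+\omega_2,\ \omega_3)\pmod2.$$

This identity follows from $\operatorname{maj}(u,v,w)=uv+vw+wu$. In sign notation, the circuit now has random gates, signed product gates, and majority gates. For every $y$, the three inputs of each majority gate are independent and uniform.

*The masks.* Let $t\ge6$ be a constant to be fixed shortly. Choose $h\ge2t$ with $h+1$ a power of two, and put $r=2h+1$. For each $p\ne0$, define *keys* of the first and second kinds as the characters with tags

$$(p,p^2,\dots,p^h,0,\dots,0)\quad\text{and}\quad(0,\dots,0,p,p^2,\dots,p^h).$$

This is the usual construction of limited independence [19]. By the Vandermonde determinant, a nonempty sum of at most $t'$ distinct vectors $(p,\dots,p^h)$ cannot vanish in $t'$ consecutive coordinates. A nonempty product of at most $t$ distinct keys therefore has a tag with at least two nonzero coordinates. Thus any $t$ keys are independent and uniform, and every function of them is orthogonal to the mask signals.

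Give each wire $w$ of the circuit three keys of its own, with product $K_w$. Represent it by the signal $[w]=\operatorname{val}(w)K_w$. Input $j$ receives keys of the first kind, and output $j$ receives the keys of the second kind with the same three values of $p$. The value of a random gate is the product of two further keys of its own. This requires only $N=\Theta(m)$.

Every signal or product used in group 2 below depends on a number of keys bounded in terms of the circuit alone. Let $t$ be at least twice this bound.

Choose a primitive linear recurrence of order $r$ over $\mathbb F_N$ whose coefficients $c_1,\dots,c_r$ are all nonzero. One exists for large $N$, since there are $\varphi(N^r-1)/r>rN^{r-1}$ primitive polynomials. Let $L$ be the $(h+1)$st power of the shift

$$(a_1,\dots,a_r)\mapsto\Big(a_2,\dots,a_r,\sum_ic_ia_i\Big). \tag{9}$$

Since $h+1$ is coprime to $N^r-1$, the map $L$ permutes the nonzero masks in a single cycle.

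In the moves below, a long product is formed by starting with three factors and adjoining two at a time. Each partial product is omitted as soon as its successors are formed.

*1) Form the keys.* The partial products have distinct tags, with at least three nonzero coordinates. Within the first $h$ coordinates, a partial or complete key of the first kind either agrees with a key in the first four or vanishes in the last three. The tag of a data signal does neither, by the Vandermonde property. Partial and complete keys of the second kind use other coordinates. All these moves are therefore admissible. Each factor is used boundedly often, since $p\mapsto p^i$ is at most $i$-to-one.

*2) Evaluate the gates, level by level.* For a gate with output $w$, first form $K_w$. A random gate then adjoins its two further keys.

To multiply by the value of an input $u$ with keys $k_1,k_2,k_3$, adjoin first $[u]k_1$ and then $k_2k_3$. A product gate does this for its inputs in succession. A majority gate does it in three parallel branches, obtaining $K_w\operatorname{val}(u)$ for its three inputs $u$, and finishes with a majority move.

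We check admissibility. Every product formed for $w$ changes sign when any one of the three keys of $w$ is reversed. Apart from the mask signals, every other signal then present or being formed depends on at most one of these keys. This gives orthogonality to all signals that do not belong to the evaluation of $w$.

Two successive partial products are orthogonal because their quotient is the product of two orthogonal signals. In a majority gate, the first product in the branch of $u$ contains the factor $k_2k_3$. This makes it orthogonal to the products in the other branches. Finally, the three signals $K_w\operatorname{val}(u)$ and their product are mutually orthogonal, because the three values are independent and uniform.

After the last level, retain only the mask signals and the outputs.

*3) Apply (9) $h+1$ times.* At each shift, refer tags to the current coordinates of the mask. The new mask signals have tags $(c_1p,\dots,c_rp)$. These and their partial products have distinct tags with at least three nonzero coordinates, including the first. The data tags vanish in the first coordinate before each of these shifts. Hence the moves are admissible. After each shift, omit the signals of the old first coordinate. At the end, the keys of the second kind have become those of the first kind.

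*4) Repair each of the $r$ characters.* For each quarter, omit its signals and recreate them by a product move with the triples (5). By Lemma 6, this performs the repair of Lemma 3 and copies the data elements.

Assertion a) follows from the construction. Every product formed is, for fixed $y$, either a nontrivial character or a function of boundedly many keys that is odd in one of them. Together with (8), this gives b).

For c), compare with the run from $G_0(y,a)$. Groups 1–3 produce at most $C_1s$ discrepancies, where $C_1$ does not depend on the block size used in group 4. Choose that block size so that Lemma 3 holds with factor $\theta/C_1$. ∎

### C. Remembrance and Recall

*Theorem 2:* There are constants $c,\rho,C>0$ such that, for every sufficiently large $n$, there is a collection of at least $2^{cn}$ disjoint cycles in $\{-1,1\}^n$, each of length at least $2^{cn}$, with the following property. Let any nonempty subcollection be learned by (2), with any relative frequencies. Then every cycle $(x_j)$ of the collection satisfies $Tx_j=x_{j+1}$, and

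$$T^uz=x_{j+u}\quad\text{whenever }\operatorname{dis}(z,x_j)\le\rho n\text{ and }u\ge C\log n.$$

*Proof:* Close the layers of Lemma 7 into a ring by identifying layer $D$ with layer 0. The ring has $n_0=\Theta(m)$ elements. Let $W_0$ be the matrix of weights between consecutive layers, and put $M=N^r-1$.

*The cycles.* Let $\Lambda$ be the set of all tags occurring in Lemma 7 b). It has $O(m)$ members, all nonzero. Since $L^t$ also permutes the nonzero vectors in a single cycle, $(L^t)^o\Lambda$ meets $\Lambda$ for at most $|\Lambda|^2$ residues $o$ modulo $M$. Because $r\ge3$, we can choose $o_0,\dots,o_{D-1}$ successively so that no number $o_{i'}-o_i+\varepsilon$, with $i'\ne i$ and $\varepsilon\in\{-1,0,1\}$, is such a residue.

Fix a mask $a^0\ne0$ and a cycle $(y_u)$ of Lemma 5. Define the pattern $x_\tau$ by placing in layer $j$, for $0\le j<D$, the values

$$G_j\big(y_u,\ L^{u+o_i}a^0\big),\qquad\text{where }\tau-j=uD+i,\quad0\le i<D. \tag{10}$$

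Thus $D$ copies of the counter, indexed by $i$, travel around the ring.

*The learned weights.* Consider the time average of the product of an element in layer $j'$ at time $\tau+1$ and an element in layer $j$ at time $\tau$. Fix $\tau$ modulo $D$, and fix the position of $y_u$ on its cycle. The length of that cycle is a power of two and $M$ is odd, so the mask in (10) still runs uniformly through all nonzero vectors. Including the zero mask changes the average by at most $2/M$.

If $j'\equiv j+1\pmod D$, the resulting average is the entry of $W_0$, whatever the data. Otherwise the two elements belong to different copies $i'\ne i$, whose indices $u$ differ by at most one. By the choice of the $o_i$, their character expansions have no tag in common, and the average is zero.

Each cycle therefore has a correlation matrix within $2/M$ of $W_0$ in every entry. So does every mixture (2), and the absolute row sums of $W-W_0$ tend to zero.

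*Recall.* We use only that these row sums are less than $1/2$. The inputs produced by $W_0$ are multiples of $1/2$, so the difference can affect only ties. There are no ties on the patterns (10). Hence $Tx_\tau=x_{\tau+1}$. Layer 0 determines both the mask and the data word, so we obtain $2^{m/2}$ disjoint cycles, each of length at least $2^{m/2}$.

Let a cue have $s$ errors. Apart from the resolution of ties, the $D$ copies evolve separately. By the sparsity of $W_0$, each reaches layer 0 with at most $Cs$ errors. At its subsequent visits to layer 0, define $\tilde y_u$ by multiplying its data elements by the correct values of the $K_j$.

By Lemma 7 c), after $u$ revolutions there are at most $C\theta^us$ mask errors, and $\operatorname{dis}(\tilde y_{u+1},\Phi\tilde y_u)\le C\theta^us$. If $s/m$ is below a sufficiently small constant, (7) holds. Lemma 5 then shows that the data and the masks of all copies are exact after $O(\log m)$ transitions.

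*General $n$.* Fix a large constant $\kappa_0$. Choose $m=4^im_0$ as large as possible subject to $\kappa_0n_0\le n$, so that $m=\Theta(n)$. Put $\kappa=\lfloor n/n_0\rfloor$, and repeat each component $\kappa$ or $\kappa+1$ times to obtain length $n$.

Repeated elements have identical rows in (2), so they agree after one transition. The net acts on the averages of the repeated groups through $W$, with its columns multiplied by $1$ or $1+1/\kappa$, up to the common factor $\kappa$. For large $\kappa_0$ and $n$, this matrix differs from $W_0$ by absolute row sums at most $1/4$. The first transition therefore multiplies the number of errors by at most a constant, and the preceding argument applies from then on. ∎

Independent reversals of probability $p<1/2$ during learning only multiply (2) by $(1-2p)^2$, so Theorem 2 also holds under such noise. Nor is it necessary to present a whole cycle. By Hoeffding's inequality, $O(n^2\log n)$ independently sampled noiseless transitions estimate every weight within $1/(8n)$ with probability tending to one. This stays within the tolerance of the proof.

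## VI. Conclusions

For suitably constructed stimuli, correlation learning does not force the radius of recall to fall as the number of patterns grows. A type I net recalls orthogonal patterns from a linear number of errors at every fixed load below the critical load $\alpha^*$, for large powers of two $n$. A type II net does so for exponentially many cycles of exponential length, and it recovers the correct phase in logarithmic time.

The proofs give very small constants. The best relation between the exponent $c$ and the relative radius $\rho$ remains to be determined, as does the corresponding behavior of asynchronous nets.

## References

[1] S. Amari, "Learning patterns and pattern sequences by self-organizing nets of threshold elements," *IEEE Trans. Comput.*, vol. C-21, pp. 1197–1206, 1972.

[2] L. Personnaz, I. Guyon, and G. Dreyfus, "Collective computational properties of neural networks: New learning mechanisms," *Phys. Rev. A*, vol. 34, 1986.

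[3] Y. Baram, "Orthogonal patterns in binary neural networks," NASA Tech. Memo., Mar. 1988.

[4] I. Kanter and H. Sompolinsky, "Associative recall of memory without errors," *Phys. Rev. A*, vol. 35, 1987.

[5] R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh, "The capacity of the Hopfield associative memory," *IEEE Trans. Inform. Theory*, vol. IT-33, 1987.

[6] J. Komlós and R. Paturi, "Convergence results in an associative memory model," *Neural Networks*, vol. 1, pp. 239–250, 1988.

[7] A. Düring, A. C. C. Coolen, and D. Sherrington, "Phase diagram and storage capacity of sequence processing neural networks," *J. Phys. A*, vol. 31, 1998.

[8] R. Chaudhuri and I. Fiete, "Associative content-addressable networks with exponentially many robust stable states," arXiv:1704.02019, 2017.

[9] S. P. Muscinelli, W. Gerstner, and J. Brea, "Exponentially long orbits in Hopfield neural networks," *Neural Comput.*, vol. 29, 2017.

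[10] A. Kumar, A. Khina, F. Mallmann-Trenn, and E. Natale, "Beyond fixed points: Superpolynomial capacity of asymmetric Hopfield networks," arXiv:2605.24611, 2026.

[11] G. A. Margulis, "Explicit constructions of concentrators," *Probl. Peredachi Inform.*, vol. 9, 1973.

[12] O. Gabber and Z. Galil, "Explicit constructions of linear-sized superconcentrators," *J. Comput. Syst. Sci.*, vol. 22, 1981.

[13] V. Guruswami, J. R. Lee, and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," *Combinatorica*, vol. 30, 2010.

[14] M. Rudelson and R. Vershynin, "Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements," in *Proc. 40th Conf. Inform. Sci. Syst.*, 2006; arXiv:math/0602559.

[15] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

[16] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inform. Theory*, vol. 42, 1996.

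[17] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*. Princeton, N.J.: Princeton Univ. Press, 1956.

[18] Y. Ishai, A. Sahai, and D. Wagner, "Private circuits: Securing hardware against probing attacks," in *Proc. CRYPTO*, 2003.

[19] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, 1986.
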